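# The origin of module criticality in deep networks trained by gradient flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewinding one module of a trained network to its initial value is sometimes harmless and sometimes destructive, and neither the distance the module has travelled nor its spectrum tells which. We derive this phenomenon from the training dynamics. We study nonlinear networks on a general computation graph, with odd activations such as tanh and the usual Gaussian initialization. All modules are trained by gradient flow on a high-dimensional Gaussian mixture.

We prove that training is asymptotically that of a linear network with a noise source at each nonlinearity, which gives a formula for the error after rewinding. In a layered network trained long enough on well-separated classes, all modules move essentially the same large distance and develop the same spectral outlier, yet only the first is critical. The others can be rewound, even all together, at almost no cost, although re-randomizing any one of them gives chance accuracy. We also show that gradient flow can fit random labels with zero network criticality.

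## 1 Introduction

A deep network is trained as a whole, but its parts end up playing very different roles. Zhang et al. (2022) demonstrated this by *rewinding* one layer of a trained network to its initial value. In their fully connected networks, rewinding the first layer ruins the classifier, while rewinding a later layer does little harm. The later layers are nevertheless in use: replacing one by a fresh random matrix also ruins the classifier.

Chatterji, Neyshabur and Sedghi (2020) studied this *module criticality* on general computation graphs. They observed that the loss grows monotonically on the segment from the trained weights back to initialization. They also found that neither spectra nor distances from initialization separate critical from non-critical modules. From these observations they built a complexity measure, network criticality, and related a variant of it to generalization through a PAC-Bayes bound. Rewinding has since been used to locate memorization (Stephenson et al., 2021; Maini et al., 2023). To our knowledge, the phenomenon itself has not been derived for any deep nonlinear network. Why does training make some modules critical, and how can a module move far without becoming critical?

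The available theories do not answer this question. In the tangent kernel regime (Jacot et al., 2018) no module moves far. The feature-learning limit of Yang and Hu (2021) allows large movements, but it is not known to determine the effect of rewinding. For deep *linear* networks there are conservation laws (Arora et al., 2018; Du et al., 2018), alignment theorems (Ji and Telgarsky, 2019) and an explicit infinite-width limit (Chizat et al., 2024). We use ideas from all of these.

Replacing a nonlinearity by a linear map plus independent noise is known as Gaussian equivalence (Goldt et al., 2020). It has been established for random features (Hu and Lu, 2023), deep random features (Schröder et al., 2023) and Bayesian deep networks (Camilli et al., 2025). Hu et al. (2020) show that two-layer networks behave linearly early in training. We need the equivalence along a trajectory on which every module of a deep network moves by as much as its initial operator norm, or more.

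We prove this dynamical equivalence in Section 2 and use it in Section 3 to find the critical modules. Two mechanisms are at work. First, training sends the label signal along directions selected by the initial weights. A rewound module therefore still transmits the signal with the correct sign, whereas a re-randomized module does not. Second, a rewound module stops amplifying the signal, which matters only if no earlier module has lifted the signal above the noise. In Section 4 we show that criticality measured one module at a time cannot by itself bound the test error.

**Notation.** The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\rm Fr}$. For vectors and full parameter lists, $\|\cdot\|$ is the Euclidean norm. We write $G$ for a standard normal variable and $\Phi$ for its distribution function. The train and test errors, meaning the frequency of $yf(x)\le0$, are $\mathcal L_S$ and $\mathcal L_D$. The corresponding averages of the logistic loss $\ell(yf(x))=\log(1+e^{-yf(x)})$ are $R_S$ and $R_D$. Limits and $o(\cdot)$ terms are in probability as the width $n\to\infty$. "With high probability" means with probability tending to one.

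## 2 Towards predicting module criticality

### 2.1 Setting

**Architecture.** The network has $d\ge2$ modules $\Theta=(\theta_1,\dots,\theta_d)$. Here $\theta_1\in\mathbb R^{n\times p}$, $\theta_d\in\mathbb R^{1\times n}$, and the others are $n\times n$. It computes
$$x_1=x,\qquad x_i=\sum_{j<i}A_{ij}h_j\ \ (i\ge2),\qquad z_i=\theta_ix_i,\qquad h_i=\phi_i(z_i),\qquad f_\Theta(x)=z_d .$$
The fixed numbers $A_{ij}\ge0$ define the computation graph, and every module lies on a path from $1$ to $d$.

Each $\phi_i$ is odd, nondecreasing, nonconstant and $C^2$, with bounded first and second derivatives. We assume that $\phi_1$ is nonlinear. The other activations may be the identity, so residual blocks $h\mapsto h+\theta_{i+1}\tanh(\theta_ih)$ are included. The network is *layered* if $x_i=h_{i-1}$ for all $i\ge 2$.

**Data and training.** The label $y$ is uniform on $\{\pm1\}$, and $x\sim\mathcal N(yse,I_p)$ for a unit vector $e$. The Bayes error is $\Phi(-s)$. The initial weights $\Theta^0$ are independent $\mathcal N(0,1/\text{fan-in})$. They evolve by $\dot\Theta=-\nabla R_S(\Theta)$ on $m$ independent samples. We fix the architecture and $s$, and let
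$$n\to\infty,\qquad n/p\to\rho\in[0,\infty),\qquad m/p\to\infty .$$
Thus $m$ may be far smaller than the number of parameters.

**Rewinding.** For $\alpha\in[0,1]^d$, let $\Theta^\alpha$ have modules $(1-\alpha_i)\theta_i^0+\alpha_i\theta_i$. A module is *$\epsilon$-critical* if rewinding it alone raises the train error above $\epsilon$. To *re-randomize* a module is to replace it by an independent copy of its initial value.

### 2.2 An equivalent noisy linear network

Let $q_1=1$ and $q_i=\sum_jA_{ij}^2\,\mathbb E\phi_j(\sqrt{q_j}G)^2$. For $i<d$, split each activation into a linear part and a remainder:
$$\kappa_i=\mathbb E\phi_i'(\sqrt{q_i}G)>0,\qquad \psi_i(z)=\phi_i(z)-\kappa_iz,\qquad \nu_i=\mathbb E\psi_i(\sqrt{q_i}G)^2 .$$
The *surrogate network* has the same weights, but uses $h_i=\kappa_iz_i+\sqrt{\nu_i}\,\zeta_i$ with independent standard Gaussian vectors $\zeta_i$. Its backward pass is
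$$b_d=1,\qquad \beta_j=\sum_{i>j}A_{ij}\theta_i^\top b_i,\qquad b_j=\kappa_j\beta_j\quad(1\le j<d),\qquad \beta_0=\theta_1^\top b_1 .$$

**Definition 2.1 (Gain and noise).** With $\nu_0=1$, set
$$\Gamma(\Theta)=\langle\beta_0,e\rangle,\qquad V(\Theta)=\sum_{j=0}^{d-1}\nu_j\|\beta_j\|^2,\qquad \bar R(\Theta)=\mathbb E\,\ell(s\Gamma+\sqrt V\,G).$$

The margin of the surrogate has law $\mathcal N(s\Gamma,V)$, so $\bar R$ is its expected loss.

**Theorem 2.2.** *Let $\Theta(t)$ and $\bar\Theta(t)$ be the gradient flows of $R_S$ and $\bar R$ started from $\Theta^0$. For every fixed $T$:*

*(a) $\sup_{t\le T}\|\Theta(t)-\bar\Theta(t)\|\to0$.*

*(b) Uniformly over $t\le T$ and $\alpha\in[0,1]^d$, we have $R_S(\Theta^\alpha(t))=\bar R(\bar\Theta^\alpha(t))+o(1)$. Moreover, for $\mathcal L\in\{\mathcal L_S,\mathcal L_D\}$,*
$$\mathcal L(\Theta^\alpha(t))=\Phi\big(-s\,\Gamma/\sqrt V\big)+o(1),\tag{1}$$
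*where $\Gamma$ and $V$ are evaluated at $\bar\Theta^\alpha(t)$. For each fixed $c>0$, formula (1) holds uniformly over those $(t,\alpha)$ for which $V\ge c$.*

*(c) Part (b) also holds if one module is re-randomized, using the same fresh matrix in both networks.*

The proof is in Appendix A. The preactivations are of order one, so the neurons do not operate in a linear range. It is the averaging over neurons that produces the linear network.

## 3 Which modules are critical

Fix $\gamma>0$, and let $\Theta^F$ be the parameters at the first time that $R_S\le e^{-s\gamma}$. A larger $\gamma$ means longer training. In this section $\Theta^\alpha$ interpolates between $\Theta^0$ and $\Theta^F$, and $\mathcal L$ is either the train or the test error. Put
$$\chi^2=\min\Big\{\rho,\ \frac{\rho\kappa_1^2}{\rho\kappa_1^2+\nu_1}\Big\}<1 .$$

### 3.1 Rewinding in a general architecture

**Theorem 3.1.** *Fix the architecture, $\rho$ and $\gamma$. There are constants $c,C,s_0>0$ and a multilinear polynomial $Q$ with nonnegative coefficients such that the following holds for each $s\ge s_0$. With high probability, training stops and, simultaneously for all $\alpha\in[0,1]^d$:*

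*(a) if $\alpha_1=0$, then $\mathcal L(\Theta^\alpha)\ge\Phi(-\chi s)-o(1)$;*

*(b) if $\alpha_1=1$, then $\mathcal L(\Theta^\alpha)\le\Phi(-cs)$;*

*(c) $|\log R_S(\Theta^\alpha)+sQ(\alpha)|\le C$.*

*The same $c$ works for all $\rho\le1$.*

When the width is much smaller than the input dimension ($\rho=0$), rewinding the first module gives chance accuracy. Rewinding any set of other modules leaves an error exponentially small in $s^2$.

Part (a) is the easier half, since a random first layer discards signal. Part (b) is the substance, because $\gamma$ is arbitrary and the modules may have moved far. Part (c) says that, to leading order in $s$, the log-loss is monotone along every rewinding path, as Chatterji et al. (2020) observed.

### 3.2 Why distances and spectra miss criticality

For layered networks we obtain a separation at every aspect ratio $\rho$.

**Theorem 3.2.** *Let the network be layered, and put $\lambda=(\gamma/(\kappa_1\cdots\kappa_{d-1}))^{1/d}$. There is a constant $C$, depending only on the architecture and $\rho$, such that for $\lambda\ge C$ and $s\ge s_0(\lambda)$ the following hold with high probability.*

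*(a) For all $\alpha$ with $\alpha_1=1$, we have $\mathcal L(\Theta^\alpha)\le\Phi\big(-(1-C\lambda^{-2})s\big)$.*

*(b) For every module $i$, the numbers $\|\theta_i^F-\theta_i^0\|_{\rm Fr}$, $\|\theta_i^F-\theta_i^0\|_2$ and $\|\theta_i^F\|_2$ lie within $C$ of $\lambda$. All other singular values of $\theta_i^F$ are at most $C$.*

*(c) Re-randomizing any one module gives $\mathcal L=\frac12+o(1)$.*

Consequently, for large $\lambda$ and every threshold $\epsilon$ with
$$\Phi\big(-(1-C\lambda^{-2})s\big)<\epsilon<\Phi(-\chi s),$$
exactly one module is $\epsilon$-critical. Yet to leading order all modules have the same distance from initialization and the same spectral outlier, and both can be arbitrarily large compared with the initial operator norms.

Both theorems are proved in Appendix B. The main observation is that, at infinite width, there is a basis in which all the initial weights are nonnegative. For large $s$, training increases these entries, up to a small error. The contributions of the initial weights and of the updates to the gain therefore cannot cancel.

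Rewinding a later module then divides the signal by a factor of order $\lambda$, but the noise it lets through remains a factor of order $\lambda$ weaker than the signal. Rewinding the first module removes this protection. The same principle makes the first stage dominate the noise figure of a chain of amplifiers (Friis, 1944).

## 4 Criticality and generalization

Chatterji et al. (2020) define $\mu_{i,\epsilon}$ as the least value of $\alpha_i^2\|\theta_i^F-\theta_i^0\|_{\rm Fr}^2/\sigma_i^2$ over $\alpha_i,\sigma_i\le1$, subject to one constraint. When module $i$ alone is interpolated and perturbed by $\mathcal N(0,\sigma_i^2I)$, the expected train error must be at most $\epsilon$. Network criticality is $\mu_\epsilon=\sum_i\mu_{i,\epsilon}$.

If rewinding module $i$ leaves the train error below $\epsilon$, then $\mu_{i,\epsilon}=0$: take $\alpha_i=0$ and $\sigma_i>0$ small. So for the thresholds in Section 3.2, only the first module can contribute to $\mu_\epsilon$.

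Their experiments use $\mu_\epsilon$, while their bound uses a variant in which all modules are perturbed together. The next result shows that this gap cannot be closed, even for networks found by gradient flow.

**Proposition 4.1.** *Fix any architecture, $\rho>0$, a sample size $m$ and $\delta>0$. Let $s=0$, so that the labels are independent of the inputs. Train until $R_S\le\epsilon_0$, where $\epsilon_0>0$ is a sufficiently small constant. With probability at least $1-\delta-o(1)$, the train error is zero and stays zero when any one module is rewound. Hence $\mu_\epsilon=0$ for every $\epsilon>0$, although $\mathcal L_D\ge\frac12$.*

The proof is in Appendix C. It rules out any bound $\mathcal L_D\le\epsilon+F(\mu_\epsilon,m)$ with $F(0,m)\to0$ as $m\to\infty$.

## 5 Conclusion

We have derived module criticality from the training of a deep nonlinear network. The same analysis explains why rewinding differs from re-randomizing, why rewinding paths are monotone, and why distances and spectra do not reveal the critical module.

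Our results concern odd smooth activations and a two-class Gaussian mixture, and the classification of modules requires well-separated classes. They account for the pattern seen in fully connected networks. They do not produce the interior critical modules seen in convolutional ResNets, and they do not cover ReLU, whose features have a large mean. These are natural next questions.

# Appendix

## A Proof of Theorem 2.2

The network is odd, so $yf(x)=f(yx)$. We may therefore take $y=1$ and $x=Xe+\xi$, where $X\sim\mathcal N(s,1)$ and $\xi$ is standard Gaussian on $e^\perp$. We write $\mathbb E_x$ and $\mathbb E_\xi$ for expectations with the weights fixed. A prime on an input-dependent quantity denotes its value at an independent input.

We work on the high-probability event that all initial matrices have operator norm at most $C$. Constants never depend on $n,p,m$. We use three facts.

**(F1)** For random vectors $U,Y$, Cauchy–Schwarz applied to each row gives
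$$\|\mathbb E[UY^\top]\|_{\rm Fr}^2\le\mathbb E\|U\|^2\,\|\mathbb E[YY^\top]\|_2 .$$

**(F2)** Let $Y\in\mathbb R^k$ be an odd $C$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, its one-dimensional marginals are centered and subgaussian. Hence $\|\mathbb E[YY^\top]\|_2$ and all moments of $\|Y\|/\sqrt k$ and $\langle Y,Y'\rangle/\sqrt k$ are bounded. Shifting the input by $se$ changes $Y$ by at most $Cs$ in norm.

**(F3)** Suppose that $Z\to0$ in probability, jointly over weights and inputs, and that all moments of $Z$ given the weights are bounded. Then these conditional moments tend to zero. In particular, if $\|Y\|$ has bounded conditional moments and $\langle Y,Y'\rangle\to0$, then
$$\|\mathbb E_x[YY^\top]\|_2^2\le\mathbb E_{x,x'}\langle Y,Y'\rangle^2\to0 .$$

Let $B_i=\partial f/\partial z_i$, so that $\nabla_{\theta_i}f=B_ix_i^\top$ and
$$B_d=1,\qquad B_i=\operatorname{diag}(\phi_i'(z_i))\,Y_i,\qquad Y_i=\sum_{k>i}A_{ki}\theta_k^\top B_k .\tag{2}$$

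### A.1 Dimension-free smoothness

**Lemma A.1.** *Fix a ball of constant radius around $\Theta^0$, and let $\mathbb E$ be the population or the sample average. With high probability, throughout the ball, $\|\mathbb E[x_ix_i^\top]\|_2\le C$ and*
$$\mathbb E\|z_i(\Theta)-z_i(\hat\Theta)\|^2\le C\|\Theta-\hat\Theta\|^2 .$$
*The gradients of $R_S$, $R_D$ and $\bar R$ are bounded and $C$-Lipschitz there.*

*Proof.* At $\Theta^0$, the second moment bound for the population follows from (F2). For the sample it follows from (F2) and the standard operator norm bound for matrices with independent subgaussian rows (Vershynin, 2018), since $m\ge\max(n,p)$.

Write $z_i-\hat z_i=(\theta_i-\hat\theta_i)\hat x_i+\theta_i(x_i-\hat x_i)$. The first term has mean square at most $\|\theta_i-\hat\theta_i\|_{\rm Fr}^2\|\mathbb E[\hat x_i\hat x_i^\top]\|_2$. Induction on $i$ gives the displayed estimate whenever the second moment bound holds at $\hat\Theta$. Taking $\hat\Theta=\Theta^0$ extends the second moment bound to the ball, and the estimate then holds for all pairs.

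By (2), $\|B_i\|\le C$ and $\|B_i-\hat B_i\|\le C(\|\Theta-\hat\Theta\|+\sum_k\|z_k-\hat z_k\|)$. Applying (F1) to $\mathbb E[\ell'(f)B_ix_i^\top]$ and to its increments proves the claim for $R_S$ and $R_D$.

Finally, $\Gamma$ and $V$ have bounded first and second derivatives on the ball. The derivatives of $\bar R$ in $(\Gamma,V)$ are multiples of the bounded quantities $\Lambda_k=\mathbb E\ell^{(k)}(s\Gamma+\sqrt VG)$, $k\ge1$. ∎

### A.2 The initial network on pure noise

Let $M^0$ be the restriction of $\theta_1^0$ to $e^\perp$. Let $\mathcal W$ consist of $M^0,\theta_2^0,\dots,\theta_{d-1}^0$ and an independent copy of each. The *seeds* are $(\theta_d^0)^\top$, $\sqrt{p/n}\,\theta_1^0e$ and an independent copy of each. They are independent $\mathcal N(0,I/n)$ vectors, independent of $\mathcal W$. The copies are needed only for re-randomization.

The *reference pass* runs $\Theta^0$ on the input $\xi$. Denote its vectors by $x_i^\circ,z_i^\circ,h_i^\circ$ for $i<d$, and put $r_i^\circ=\psi_i(z_i^\circ)$ and $r_0^\circ=\xi$. These are odd Lipschitz functions of $\xi$ and do not involve the seeds. The *gates* are $D_i=\operatorname{diag}(\phi_i'(z_i^\circ))$ and their copies $D_i'$.

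A *word* is a fixed product of matrices from $\mathcal W$ and their transposes. A *gated word* may also contain gates. An $n\times n$ gated word $P$ has bounded norm and is independent of the seeds. Hence, for seeds $g$ and $\tilde g$,
$$\|Pg\|_\infty\to0,\qquad \langle\tilde g,Pg\rangle=\mathbf 1_{\tilde g=g}\,\tfrac1n\operatorname{tr}P+o(1).\tag{3}$$

The next lemma is an instance of the asymptotic freeness of gates and weights (Yang, 2020). We prove it by Gaussian conditioning, as in Bolthausen (2014).

**Lemma A.2.** *(a) If the $n\times n$ gated word $P$ contains only gates of index less than $i$, and possibly $D_i'$, then $\operatorname{tr}((D_i-\kappa_iI)P)=o(n)$.*

*(b) If each gate occurs at most once in $P$, then replacing all $D_i$ and $D_i'$ by $\kappa_iI$ changes $\langle\tilde g,Pg\rangle$ by $o(1)$.*

*Proof.* Let $\mathcal F_i$ be generated by $\xi,\xi'$ and all matrices of $\mathcal W$ other than $\theta_i^0$ (read $M^0$ when $i=1$). Let $k$ be the fan-in. Given $\mathcal F_i$, the coordinate pairs of $(z_i^\circ,z_i^{\circ\prime})$ are i.i.d. centered Gaussian.

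By induction and the law of large numbers, $\|x_i^\circ\|^2/k\to q_i$. The cross terms between different $h_j^\circ$ vanish because the later vector has conditionally independent centered entries. By (F2), the cosine between $x_i^\circ$ and $x_i^{\circ\prime}$ is $O_P(n^{-1/2})$.

Orthonormalize these two vectors to $o,o'$, and put
$$\zeta=\sqrt k\,\theta_i^0o,\qquad \zeta'=\sqrt k\,\theta_i^0o',\qquad \tilde\theta=\theta_i^0(I-oo^\top-o'o'^\top).$$
Then $\zeta,\zeta'$ are independent standard Gaussian vectors, independent of $\mathcal F_i$ and $\tilde\theta$. Also $\|z_i^\circ-\sqrt{q_i}\zeta\|=o(\sqrt n)$, and likewise for the primed vectors.

In the trace in (a), replace $\theta_i^0$ by $\tilde\theta$. This change has bounded rank and costs $O(1)$. Next replace $D_i,D_i'$ by the gates of $\sqrt{q_i}\zeta,\sqrt{q_i}\zeta'$. These changes have Frobenius norm $o(\sqrt n)$ and cost $o(n)$. The first factor now has bounded independent centered diagonal entries and is independent of the rest. So the trace is $O_P(\sqrt n)$.

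For (b), use (3) and apply (a) repeatedly, each time to a remaining gate of highest index. ∎

**Lemma A.3.** *For $0\le j,k<d$, we have $\big\|\mathbb E_\xi[r_j^\circ r_k^{\circ\top}]-\mathbf 1_{j=k}\nu_jI\big\|_{\rm Fr}=o(\sqrt n)$.*

*Proof.* The case $j=k=0$ is exact. For $k=0<j$, Gaussian integration by parts gives $\mathbb E_\xi[r_j^\circ\xi^\top]=\mathbb E_\xi[(D_j-\kappa_jI)J]$. Here $J=\partial z_j^\circ/\partial\xi$ is a linear combination of words with gates of index less than $j$. The squared norm is
$$\mathbb E_{\xi,\xi'}\operatorname{tr}\big((D_j-\kappa_jI)JJ'^\top(D_j'-\kappa_jI)\big),$$
which is $o(n)$ by Lemma A.2(a).

For $j,k\ge1$, put $\Xi_j=\langle r_j^\circ,r_j^{\circ\prime}\rangle$, so that $\|\mathbb E_\xi[r_j^\circ r_k^{\circ\top}]\|_{\rm Fr}^2=\mathbb E_{\xi,\xi'}[\Xi_j\Xi_k]$. Given $\mathcal F_j$, the variable $\Xi_j$ is a sum of $n$ i.i.d. terms $\psi_j(z)\psi_j(z')$. The Gaussian pair $(z,z')$ has variances tending to $q_j$ and correlation $O_P(n^{-1/2})$.

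The Hermite coefficient of $\psi_j$ of degree zero vanishes by oddness. The coefficient of degree one tends to zero by the choice of $\kappa_j$. Therefore
$$\mathbb E[\Xi_j\mid\mathcal F_j]=o(\sqrt n),\qquad \mathbb E[\Xi_j^2\mid\mathcal F_j]=n(\nu_j^2+o(1)).$$
All unconditional moments of $\Xi_j/\sqrt n$ are bounded, by (F2) and the bounded moments of the initial operator norms. Hence $\mathbb E[\Xi_j\Xi_k]/n\to\mathbf 1_{j=k}\nu_j^2$. Likewise $\mathbb E\|r_j^\circ\|^2/n\to\nu_j$. Expanding the squared norm in the lemma shows that its expectation is $o(n)$. ∎

### A.3 Equivalence of the gradients

A *word vector* is an ungated word applied to a seed. Call $\Theta$ *simple* if it is independent of the data and each $\theta_i-\theta_i^0$ is a fixed finite sum of terms $c\,u\tilde u^\top$. Here $c$ is a bounded scalar that may depend on the weights, and $u,\tilde u$ are word vectors. We also allow $\tilde u=e$ in the first module, and take $u=1$ in the last.

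Put $r_0=x$ and $r_j=\psi_j(z_j)$. Since $h_j=\kappa_j\theta_jx_j+r_j$, we have the exact identities
$$x_i=\sum_{j<i}T_{ij}r_j,\qquad f=\sum_{j<d}\langle\beta_j,r_j\rangle,\tag{4}$$
where the matrices $T_{ij}$ are polynomials in the weights. The surrogate satisfies (4) with $r_j=\sqrt{\nu_j}\zeta_j$ for $j\ge1$. Gaussian integration by parts then gives
$$\nabla_{\theta_i}\bar R=b_i\Big(s\Lambda_1T_{i0}e+\Lambda_2\sum_{j<i}\nu_jT_{ij}\beta_j\Big)^\top.\tag{5}$$
At a simple $\Theta$, the vectors in (5) are combinations of word vectors and $e$ with bounded coefficients. So a gradient step on $\bar R$ preserves simplicity.

**Lemma A.4.** *If $\Theta$ is simple, then $\mathbb E_xF(f)=\mathbb EF(s\Gamma+\sqrt VG)+o(1)$ for every Lipschitz $F$, and $\|\nabla R_D(\Theta)-\nabla\bar R(\Theta)\|\to0$.*

*Proof.* **Step 1: the forward pass.** We claim that $z_i-z_i^\circ$ is, up to $o(1)$ in norm, a finite combination with $O_P(1)$ coefficients of vectors $Pg$ whose gates have index less than $i$. Write
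$$z_i-z_i^\circ=\theta_i^0(x_i-x_i^\circ)+(\theta_i-\theta_i^0)x_i .$$
The last term is a sum of terms $c\langle\tilde u,x_i\rangle u$, whose coefficients are subgaussian by (F2). For $i=1$, the first term is $X\theta_1^0e$.

If the claim holds for $j$, then $\|z_j-z_j^\circ\|_\infty\to0$ by (3). Taylor's formula gives $h_j-h_j^\circ=D_j(z_j-z_j^\circ)+o(1)$, and the claim follows by induction. The same recursion bounds all conditional moments of $\|z_i-z_i^\circ\|$.

Thus $r_j-r_j^\circ=(D_j-\kappa_jI)(z_j-z_j^\circ)+o(1)$ for $j\ge1$. By (3) and Lemma A.2(a), this vector is asymptotically orthogonal to $\beta_j$ and to its own independent copy. Using (4) and (F3), we get
$$f=\Gamma X+N+o(1),\qquad N=\sum_{j<d}\langle\beta_j,r_j^\circ\rangle,\tag{6}$$
$$\big\|\mathbb E_x[(r_j-r_j^\circ)(r_j-r_j^\circ)^\top]\big\|_2\to0\qquad(j\ge1).\tag{7}$$

**Step 2: the backward pass.** Define $B_i^\circ(\xi)$ and $Y_i^\circ(\xi)$ by (2), with the weights $\Theta$ and the reference gates. By (3), $\varepsilon(\xi)=\max_i\|Y_i^\circ\|_\infty\to0$. If the reference gates are replaced by those of other preactivations $\hat z_k$, backward induction shows that $B_i^\circ$ changes in norm by at most
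$$C\min\Big\{1,\ \varepsilon(\xi)\sum_k\|\hat z_k-z_k^\circ\|\Big\}.\tag{8}$$
In particular, $\mathbb E_x\|B_i-B_i^\circ\|^2\to0$.

Put $\tilde B=B_i^\circ-b_i$. On expanding the finite-rank updates, $\langle B_i^\circ,B_i^{\circ\prime}\rangle$ and $\langle B_i^\circ,b_i\rangle$ become polynomials in forms $\langle\tilde g,Pg\rangle$ in which each gate occurs at most once. By Lemma A.2(b), both equal $\|b_i\|^2+o(1)$. Hence $\langle\tilde B,\tilde B'\rangle\to0$, and
$$\|\mathbb E_\xi[\tilde B\tilde B^\top]\|_2\to0.\tag{9}$$

**Step 3: the fluctuation $\tilde B$ does not contribute.** We show that $\|\mathbb E_x[\ell'(f)\tilde Bx_i^\top]\|_{\rm Fr}\to0$. By (F1) and (9), we may replace $x_i$ by $x_i^\circ$. Since $\tilde B$ is even in $\xi$ and $x_i^\circ$ is odd, $\mathbb E_\xi[\tilde Bx_i^{\circ\top}]=0$.

It therefore suffices to bound the mean of $\tilde Bx_i^{\circ\top}$ under the law $\pi$ whose density, relative to the Gaussian, is proportional to $1-\mathbb E_X\ell'(f)$. This density lies in $[\frac12,2]$. Talagrand's (1996) inequality states that the squared Wasserstein distance to the standard Gaussian is at most twice the relative entropy. It gives a coupling of $\xi$ with $\hat\xi\sim\pi$ such that $\mathbb E\|\hat\xi-\xi\|^2\le2\log2$. The mean under $\pi$ equals
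$$\mathbb E\big[(\tilde B(\hat\xi)-\tilde B(\xi))\,x_i^\circ(\hat\xi)^\top\big]+\mathbb E\big[\tilde B(\xi)\,(x_i^\circ(\hat\xi)-x_i^\circ(\xi))^\top\big].$$

By (8), $\mathbb E\|\tilde B(\hat\xi)-\tilde B(\xi)\|^2\to0$. The second moment matrix of $x_i^\circ(\hat\xi)$ is bounded because the density of $\pi$ is. So the first term vanishes by (F1). The second vanishes by (F1), (9) and the Lipschitz property of $x_i^\circ$. With (4), we conclude that
$$\nabla_{\theta_i}R_D=b_i\Big(\sum_{j<i}T_{ij}\,\mathbb E_x[\ell'(f)r_j]\Big)^\top+o(1).\tag{10}$$

**Step 4: the law of the output.** The statements about $N$ in this step and the next are uniformly Lipschitz in $\Gamma$ and in the finitely many coefficients of the $\beta_j$. By a finite net argument, we may treat these scalars as deterministic.

Stack the seeds into $\mathbf g\sim\mathcal N(0,I_{4n}/n)$. Then $\beta_j=P_j\mathbf g$ for $j\ge1$ and $\beta_0=\Gamma e+P_0\mathbf g$, where the $P_j$ are bounded matrices that depend only on $\mathcal W$. Hence $N=\langle\mathbf g,U\rangle$, where $U=\sum_jP_j^\top r_j^\circ$ is odd and Lipschitz in $\xi$ and independent of $\mathbf g$.

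Let $\sigma^2=\frac1n\sum_j\nu_j\|P_j\|_{\rm Fr}^2$, which equals $V-\Gamma^2+o(1)$ by (3). Lemma A.3 and Gaussian concentration give $\hat\sigma:=\|U\|/\sqrt n=\sigma+o(1)$. By (F2), $\langle U,U'\rangle/n\to0$.

So, given $\mathcal W,\xi,\xi'$, the pair $(N,N')$ is centered Gaussian with covariance $\sigma^2I+o(1)$. For Lipschitz $F$, it follows that $\mathbb E_\xi F(N)-\mathbb EF(\sigma G)$ has vanishing second moment over $\mathbf g$. Together with (6), this proves the first assertion.

**Step 5: the vectors in (10).** For $j=0$, integration by parts and Steps 2 and 4 give
$$\mathbb E_x[\ell'(f)x]=se\,\mathbb E_x\ell'(f)+\theta_1^\top\mathbb E_x[\ell''(f)B_1]=s\Lambda_1e+\Lambda_2\beta_0+o(1).$$

For $j\ge1$, equations (6), (7) and (F1) give $\mathbb E_x[\ell'(f)r_j]=\mathbb E_\xi[F(N)r_j^\circ]+o(1)$, where $F(t)=\mathbb E_X\ell'(\Gamma X+t)$. Write
$$F(N)=\mathbb E_GF(\hat\sigma G)+N\,\mathbb E_GF'(\hat\sigma G)+Z .$$
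The first term is even in $\xi$ and contributes zero.

In the second term, (F1) lets us replace $\hat\sigma$ by $\sigma$, and $\mathbb EF'(\sigma G)=\Lambda_2+o(1)$. By Lemma A.3 and the independence of $\mathbf g$,
$$\mathbb E_\xi[Nr_j^\circ]=\sum_k\mathbb E_\xi[r_j^\circ r_k^{\circ\top}]P_k\mathbf g=\nu_j\beta_j+o(1).$$

As a function of $\mathbf g$, the remainder $Z$ has only Hermite components of degree at least two. Hence $|\mathbb E_{\mathbf g}[ZZ']|\le\|F''\|_\infty^2(\langle U,U'\rangle/n)^2$. By (F2),
$$\mathbb E_{\mathbf g}\|\mathbb E_\xi[Zr_j^\circ]\|^2\le C\,\mathbb E_{\xi,\xi'}\big[(\langle U,U'\rangle/n)^2\,|\Xi_j|\big]\le Cn^{-1/2}.$$
Thus $\mathbb E_x[\ell'(f)r_j]=\Lambda_2\nu_j\beta_j+o(1)$. Substituting into (10) gives (5). ∎

### A.4 Completing the proof

A gradient flow of a nonnegative loss $R$ satisfies $\|\Theta(t)-\Theta^0\|^2\le tR(\Theta^0)$. So, up to time $T$, both flows stay in a fixed ball on which Lemma A.1 applies.

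Consider the Euler scheme for $\bar R$ with a small fixed step $\eta$. It stays within $C\eta$ of $\bar\Theta(t)$, where $C$ does not depend on $\eta$. Its finitely many iterates are simple. They are independent of the sample, and $\|\nabla_\Theta f\|\le C\|x\|$. Hence at each iterate
$$\mathbb E_S\|\nabla R_S-\nabla R_D\|^2\le Cp/m\to0 .$$
By Lemma A.4, these iterates also form an Euler scheme for $R_S$, up to errors $o(1)$. Grönwall's inequality places them within $C\eta+o(1)$ of $\Theta(t)$. Letting $\eta\to0$ proves (a).

Now fix a Lipschitz $F$. At an interpolated Euler iterate, the population and sample averages of $F(f)$ equal $\mathbb EF(s\Gamma+\sqrt VG)+o(1)$, by Lemma A.4 and Chebyshev's inequality. All three expressions are Lipschitz in the parameters. A finite net in $\alpha$ and the limit $\eta\to0$ extend the identity to the flows, uniformly in $(t,\alpha)$.

Taking $F=\ell$ gives the statement about the loss. Sandwiching the indicator of $(-\infty,0]$ between Lipschitz functions gives (1) when $V\ge c$.

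For (c), regard the fresh matrix as part of the initialization. The Euler iterates with that module replaced are simple relative to this initialization, and the same argument applies. ∎

## B Proofs of Theorems 3.1 and 3.2

In this appendix, constants do not depend on $s$ unless indicated.

### B.1 Gradient ascent on the gain

Let $\Theta^+(\tau)$ solve $d\Theta/d\tau=\nabla\Gamma(\Theta)$, starting from $\Theta^0$. This flow involves the first module only through $v=\theta_1e$.

We use the following form of the theorem of Voiculescu (1991); see Redelmeier (2014) for real matrices. Take a real Hilbert space whose orthonormal basis is the set of finite strings in the letters $\pm2,\dots,\pm(d-1)$. Let $\Omega$ be the empty string, let $J_k$ prepend the letter $k$, and put $c_i=J_i+J_{-i}^\top$. Then, for each word $P$ in $\theta_2^0,\dots,\theta_{d-1}^0$ and their transposes,
$$\tfrac1n\operatorname{tr}P\to\langle\Omega,P(c_2,\dots,c_{d-1})\Omega\rangle .$$

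On the direct sum of two copies of this space, let $\Theta^\infty(\tau)$ be the ascent flow of $\Gamma$ started from
$$\theta_d^\top=(\Omega,0),\qquad v=\sqrt\rho\,(0,\Omega),\qquad \theta_i=c_i\oplus c_i\quad(1<i<d).$$
Its increments are Hilbert–Schmidt operators. A model of this kind appears in Chizat et al. (2024).

Consider the scalars $\Gamma(\Theta^\alpha)$, $\|\beta_j(\Theta^\alpha)\|^2$ for $j\ge1$, $\|v\|^2$ and $\|\theta_i-\theta_i^0\|_{\rm Fr}^2$. Along an Euler scheme they are polynomials in inner products of word vectors, so they converge by (3) and the theorem just quoted. Euler errors are dimension-free on bounded sets. Hence, on each compact interval on which $\Theta^\infty$ exists, so does $\Theta^+$ with high probability, and these scalars converge uniformly in $(\tau,\alpha)$.

**Positivity.** All entries of $\Theta^\infty(0)$ in the string basis are nonnegative. Since $A_{ij}\ge0$ and $\kappa_i>0$, the gradient $\nabla\Gamma$ has nonnegative entries whenever the parameters do. By Euler approximation, *every entry of $\Theta^\infty(\tau)$ is nonnegative and nondecreasing in $\tau$.*

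The gain is affine in each module. So $\Gamma(\Theta^{\infty,\alpha}(\tau))$ is a multilinear polynomial in $\alpha$ with nonnegative coefficients.

Let $k_0=\|b_1\|^2$ at $\Theta^\infty(0)$. This number does not depend on $\rho$, and it is positive because there is a path from $1$ to $d$. Since $dv/d\tau=b_1$, positivity gives
$$\Gamma(\Theta^{\infty,\alpha}(\tau))\ge\alpha_1k_0\tau,\qquad \|b_1(\Theta^{\infty,\alpha}(\tau))\|^2\ge k_0 .\tag{11}$$

Along $\Theta^\infty$, the gain starts at zero and $d\Gamma/d\tau=\|\nabla\Gamma\|^2\ge k_0$. By Cauchy–Schwarz, the squared distance from the starting point is at most $\tau\Gamma\le\Gamma^2/k_0$. The flow therefore reaches each gain $\gamma>0$ at a unique time $\tau_\gamma$, within the ball of radius $\gamma/\sqrt{k_0}$. Moreover $\tau_\gamma\ge\gamma/\sup\|\nabla\Gamma\|^2$, where the supremum is over that ball.

### B.2 Proof of Theorem 3.1

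The surrogate flow is
$$\dot{\bar\Theta}=s|\Lambda_1|\Big(\nabla\Gamma-\frac{\Lambda_2}{2s|\Lambda_1|}\nabla V\Big).$$
For the logistic loss $0\le\ell''\le|\ell'|$, so $0\le\Lambda_2\le|\Lambda_1|$. Change time by $d\tau=s|\Lambda_1|\,dt$. For large $s$, Grönwall's inequality keeps $\bar\Theta$ within $C/s$ of $\Theta^+$ for $\tau\le\tau_{2\gamma}$. On this interval $|\Lambda_1|\ge c(s)>0$. It therefore corresponds to a bounded interval of $t$, and Theorem 2.2 applies.

Jensen's inequality and $\ell(u)\le e^{-u}$ give
$$\tfrac12e^{-s\max(\Gamma,0)}\le\bar R\le e^{-s\Gamma+V/2}.\tag{12}$$
Hence $|\log R_S+s\Gamma(\Theta^\infty(\tau))|\le C$ throughout the interval, with high probability. Since $d\Gamma/d\tau\ge k_0$, training stops at $\tau=\tau_\gamma+O(1/s)$. Writing $\bar\Theta^F$ for the surrogate parameters at that time, we obtain
$$\|\Theta^F-\bar\Theta^F\|=o(1),\qquad \|\bar\Theta^F-\Theta^+(\tau_\gamma)\|\le C/s .\tag{13}$$

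Part (c) follows from (12) and (13), with $Q(\alpha)=\Gamma(\Theta^{\infty,\alpha}(\tau_\gamma))$.

For (b), let $\alpha_1=1$. By (11) and (13), $\Gamma\ge k_0\tau_\gamma/2$ for large $s$, while $\Gamma^2\le V\le C$. Formula (1) gives the claim. The bounds on the radius and on $\tau_\gamma$ in Section B.1 are uniform over $\rho\le1$, and so is the resulting constant $c$.

For (a), let $\alpha_1=0$. Then $V\ge\Gamma^2+\nu_1\|\beta_1\|^2$, which is bounded away from zero by (11) and (13). Also
$$\Gamma^2=\kappa_1^2\langle\beta_1,\theta_1^0e\rangle^2\le(\rho+o(1))\,\kappa_1^2\|\beta_1\|^2 .$$
In addition, $\beta_0$ lies in the row space of $\theta_1^0$. The projection of $e$ onto this space has squared length $\min(\rho,1)+o(1)$, so $\Gamma^2\le(\rho+o(1))V$. Together these bounds give $\Gamma^2/V\le\chi^2+o(1)$, and (1) finishes the proof. ∎

### B.3 Proof of Theorem 3.2

Constants now do not depend on $\gamma$ either. The errors in (13) are made negligible by taking $s\ge s_0(\lambda)$.

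We work with $\Theta^\infty$. Write $W_1=v$, $W_i=\theta_i$ for $i\ge2$, and $K=\kappa_1\cdots\kappa_{d-1}$, so that $\Gamma=KW_d\cdots W_1$. Differentiation shows that
$$W_{i+1}^\top W_{i+1}-W_iW_i^\top\tag{14}$$
is constant in time, and hence bounded in operator norm. Let $\sigma=\|W_1\|$. Then $\sigma\,d\sigma/d\tau=\Gamma$, so $\sigma$ increases. It tends to infinity, because $\Gamma$ does and $\|W_i\|_2^2\le\sigma^2+C$.

**Alignment.** Put $u_0=1$ and $u_i=W_iu_{i-1}/\|W_iu_{i-1}\|$, so that $u_d=1$. We claim that, for large $\sigma$,
$$W_iu_{i-1}=\sigma u_i+O(\sigma^{-1}),\quad W_i^\top u_i=\sigma u_{i-1}+O(\sigma^{-1}),\quad \|W_i-\sigma u_iu_{i-1}^\top\|_2\le C.\tag{15}$$
This is exact for $i=1$. If it holds for $i$, then $W_iW_i^\top=\sigma^2u_iu_i^\top+O(1)$. By (14), the same is true of $W_{i+1}^\top W_{i+1}$. Evaluating this operator on $u_i$, and its quadratic form on $u_i^\perp$, gives (15) for $i+1$.

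**Convergence of the directions.** By (15),
$$W_i\cdots W_1=\sigma^i\big(u_i+O(\sigma^{-2})\big),\qquad (W_d\cdots W_{i+1})^\top=\sigma^{d-i}\big(u_i+O(\sigma^{-2})\big).$$
In particular, $\sigma=\lambda+O(\lambda^{-1})$ at time $\tau_\gamma$. Using $\sigma$ as the time variable, we also get
$$dW_i/d\sigma=u_iu_{i-1}^\top+O(\sigma^{-2})$$
in Hilbert–Schmidt norm.

By the product rule, the derivative of $W_i\cdots W_1$ is $i\sigma^{i-1}(u_i+O(\sigma^{-2}))$. Projecting onto $u_i^\perp$ and dividing by $\|W_i\cdots W_1\|$ gives $\|du_i/d\sigma\|=O(\sigma^{-3})$. Integrating both estimates, we find unit vectors $u_i^*$ with
$$u_i=u_i^*+O(\sigma^{-2}),\qquad \|W_i-W_i^0-\sigma u_i^*u_{i-1}^{*\top}\|_{\rm Fr}\le C.\tag{16}$$

**Part (b).** The Frobenius distances follow from (16) and Section B.1. The derivation of (15) used only (14), so it also applies to $\Theta^+$ at finite width. Each trained matrix is thus within $C$, in operator norm, of a rank-one matrix of norm $\lambda$. This gives the remaining statements of (b).

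**The limiting directions remember the initialization.** Put $o_0=o_d=1$, and $o_i=(W_d^0\cdots W_{i+1}^0)^\top$ for $1\le i<d$. Each of these $o_i$ is a basis vector, namely the string $(-(i+1),\dots,-(d-1))$ in the first copy. We claim that $\langle u_i^*,o_i\rangle>0$.

By positivity, $\langle W_1,o_1\rangle\ge K\tau$. Hence $\langle u_1,o_1\rangle\ge c/\sigma$ for large $\sigma$. The direction $u_1$ can move only $O(\sigma^{-2})$ further, so for a large enough $\sigma$,
$$\langle u_1^*,o_1\rangle\ge c\sigma^{-1}-C\sigma^{-2}>0 .$$
Suppose the claim holds for $i-1$. Since $W_i\ge W_i^0$ entrywise and $W_i^{0\top}o_i=o_{i-1}$, for large $\sigma$ we have
$$\langle u_i,o_i\rangle\ge\frac{\langle u_{i-1},o_{i-1}\rangle}{2\sigma}\ge\frac c\sigma .$$
The same comparison proves the claim for $i$.

**Part (a).** By (16) and the claim, the $(o_i,o_{i-1})$ entry of $W_i-W_i^0$ is at least $c\lambda$ at time $\tau_\gamma$. For $i\ge2$, the same entry of $W_i^0$ equals one. All entries are nonnegative, so keeping just this one path gives, for $\alpha_1=1$,
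$$\Gamma\ge c\lambda\prod_{i\ge2}(1+\alpha_i\lambda).$$
On the other hand, (15) gives $\|\beta_j\|\le C\prod_{i\ge2}(1+\alpha_i\lambda)$ for every $j\ge1$. Both bounds transfer to finite width by Section B.1 and (13).

The restriction of the first module to $e^\perp$ is unchanged by the ascent flow, so by (13) it has norm at most $C$ at $\bar\Theta^F$. Therefore
$$V-\Gamma^2\le C\sum_{j\ge1}\|\beta_j\|^2\le C\lambda^{-2}\,\Gamma^2 ,$$
and (1) gives (a).

**Part (c).** Replace module $i$ of $\bar\Theta^F$ by a fresh matrix $\tilde\theta$. Given everything else, the gain is centered Gaussian with variance $O(1/n)$, so $\Gamma\to0$. By Theorem 2.2(c), it remains to bound $V\ge\nu_1\|\beta_1\|^2$ from below.

The vector $b_i$ is unchanged. Its norm is bounded away from zero, because the trained gain is at least $\gamma/2$. This settles the case $i=1$.

For $i\ge2$, the vector $\beta_1$ is a fixed positive multiple of $\theta_2^\top\cdots\theta_{i-1}^\top\tilde\theta^\top b_i$. The squared norm of this Gaussian vector is
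$$\|b_i\|^2\,\|\theta_{i-1}\cdots\theta_2\|_{\rm Fr}^2/n+o(1)=\|b_i\|^2+o(1).$$
The last equality holds because the normalized squared Frobenius norm tends to one at initialization, and bounded Frobenius perturbations do not change this limit. ∎

## C Proof of Proposition 4.1

We use a linearization argument in the style of Jacot et al. (2018). Let $f_a$ be the margin of sample $a$, and put $k_{a,i}=\|\nabla_{\theta_i}f_a(\Theta^0)\|^2/n$.

Since $\rho>0$, all $k_{a,i}$ are bounded with high probability. Both $k_{a,d}$ and $k_{a,d-1}$ tend to positive constants. Indeed, $B_d=1$, the value $\|B_{d-1}\|^2$ tends to $A_{d,d-1}^2\mathbb E\phi_{d-1}'(\sqrt{q_{d-1}}G)^2$, and each $\|x_i\|^2/n$ has a positive limit. So for some $c\in(0,1)$ and all $a,i$,
$$\sum_{j\ne i}k_{a,j}\ge c\sum_jk_{a,j}.\tag{17}$$
For distinct samples $a,a'$, fact (F2) gives $\langle\nabla_{\theta_i}f_a,\nabla_{\theta_i}f_{a'}\rangle=o(n)$ at $\Theta^0$.

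Rescale time by $t=t'/n$, and fix a horizon $t'\le T$. The gradients have norm $O(\sqrt n)$, so the flow stays in a ball of radius $O(n^{-1/2})$. In this ball, each $z_i$ and $x_i$ changes by $O(1)$ in norm.

At $\Theta^0$, each $Y_i$ in (2) is a bounded matrix applied to the independent seed $(\theta_d^0)^\top$. So $\|Y_i\|_\infty\to0$ and, as in (8), each $B_i$ changes by $o(1)$ in the ball. Thus $\nabla f_a/\sqrt n$ is constant on the ball up to $o(1)$. With $I_a=\frac1m\int|\ell'(f_a)|\,dt'\ge0$, it follows that
$$f_a(\Theta^\alpha)=f_a(\Theta^0)+I_a\sum_i\alpha_ik_{a,i}+o(1).\tag{18}$$

Choose $C_0$ so that $\max_a|f_a(\Theta^0)|\le C_0$ with probability at least $1-\delta-o(1)$. While $R_S>\epsilon_0$, some $|\ell'(f_a)|$ is bounded below. The gradients of different samples are nearly orthogonal, so $dR_S/dt'\le-c(\epsilon_0,m)<0$. Training therefore stops within a fixed horizon.

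At that time every margin is at least $\ell^{-1}(m\epsilon_0)$. By (17) and (18), rewinding any one module leaves every margin at least
$$c\,\ell^{-1}(m\epsilon_0)-C_0-o(1),$$
which is positive when $\epsilon_0$ is small. Finally, a test label is independent of its input, so $\mathcal L_D\ge\frac12$. ∎
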